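# Limits of dynamic allocation for the global stabilization of stable plants with saturating actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a dynamic allocation function can make a saturated loop globally stable, given a stable linear plant and a linearly stabilizing controller. The allocators considered command exactly the effort that the controller requests. First, we give a fourth-order plant, with a proportional controller and two equal actuators, for which this is impossible. The obstruction holds for every locally Lipschitz, time-invariant allocator of finite order that satisfies a Lyapunov boundedness condition. Second, we suppose that a spanning set of actuators can be cancelled linearly, with a margin, by the others. Explicit gains for the linear allocator of Alves Lima and Tarbouriech, with extra states if it has too few, then give global exponential stability. When each actuator acts on one axis, the two results match: all stable plants and stabilizing controllers can be handled if and only if every axis has at least three actuators, or two of unequal strength. For the fourth-order loop with two actuators of strength ratio $\mu\in[1/2,1)$, the best global energy gain is of exact order $(1-\mu)^{-2}$.

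## 1 Introduction

Control allocation separates two tasks in the design of over-actuated systems: a controller requests an effort, and an allocator shares it among the actuators [7]. Dynamic allocators, which move the command in the kernel of the influence matrix, were developed in [11]. In [2], such an allocator is designed together with static anti-windup gains through linear matrix inequalities (LMIs). Alves Lima and Tarbouriech [1] extend that design to disturbances and uncertain influence matrices. Their theorems are regional. Their Remark 5 adds that global stability can be achieved for a stable plant, using a global version of the LMIs.

For general anti-windup compensators the global problem is settled. A compensator of plant order works for every stable plant, whereas the LMIs for static compensators may be infeasible [6, 10]. Those compensators may alter the requested effort, however, and the allocator of [1] only redistributes it. Moreover, an infeasible LMI does not show that stabilization is impossible.

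Actual instability can be proved by finding a periodic solution. For a given static nonlinearity, this is done by the rigorous describing function method of [4, 8], and fourth-order examples go back to [5]. Topological obstructions are also known for uniting local and global controllers by continuous static feedback [9], and for dynamic feedback on manifolds [3]. We know of no earlier result that excludes all dynamic allocators for a stable linear plant.

In the current paper we determine how far the global statement of [1] can be pushed:

i) With two equal actuators it can fail for all gains. It also fails for all time-invariant nonlinear allocators of the class in Definition 1, even if they measure the whole state. The controller in this example is static, so it has no state for an anti-windup gain to act on.

ii) Under a cancellation condition on the influence matrix, and with enough allocator states, the architecture of [1] gives global exponential stability for every stable plant and stabilizing controller. For actuators that each act on one axis, i) and ii) give an exact criterion.

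iii) On our example, the optimal global value of the energy index of [1] diverges at a sharp rate as two actuators become equal.

iv) On the same example, the LMIs of [1] only certify states in a slab that does not depend on the gains. Yet with six equal actuators the allocator of [1] can be globally stabilizing.

The proof of i) uses the splitting into harmonics of [4, 8], with the allocator state added to the fixed-point problem. The design in ii) borrows the plant copy of model recovery anti-windup [10], and hides its correction in actuators that are saturated on purpose.

The paper is organized as follows. Section 2 states the problem and Section 3 proves a lemma on periodic solutions. Section 4 contains the main results. Section 5 treats the optimal energy gain, Section 6 gives examples, and Section 7 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm and $j$ is the imaginary unit. $\|X\|_\infty$ is the largest absolute row sum of a matrix $X$. The function $\mathrm{sat}_\mu$ clips each component to $[-\mu,\mu]$. We write $\mathrm{sat}=\mathrm{sat}_1$ and $\varphi(y)=\mathrm{sat}(y)-y$. Fourier coefficients are $\hat u_\ell=\frac1{2\pi}\int_0^{2\pi}u(\tau)e^{-j\ell\tau}d\tau$. A periodic solution is allowed to be constant.

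## 2 Problem formulation

### 2.1 Plant and controller description

The influence matrix $M\in\mathbb R^{m_c\times m_a}$, with $m_a>m_c$, is known and has full row rank. The actuators are scaled so that all saturation levels equal one. The size of a column of $M$ thus measures the strength of that actuator. As in [1], the plant and controller are

$$\dot x_p=A_px_p+B_pu_p+B_ww,\qquad y_p=C_px_p,\qquad u_p=M\,\mathrm{sat}(y_f), \tag{1}$$

$$\dot x_c=A_cx_c+B_cy_p+E_c\varphi(y_f),\qquad y_c=C_cx_c+D_cy_p. \tag{2}$$

Their orders are $n_p$ and $n_c\ge0$. We write $\xi=(x_p,x_c)$.

**Assumption 1.** The matrices $A_p$ and $A_0=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix}$ are Hurwitz.

### 2.2 Dynamic allocation function description

Let $M^\dagger$ be a right inverse of $M$, and let the $n_f=m_a-m_c$ columns of $N$ be a basis of $\ker M$. Given a diagonal weight $W\succ0$, the allocator of [1] is

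$$\dot x_f=K_fN^\top Wy_f+E_f\varphi(y_f),\qquad y_f=Nx_f+M^\dagger y_c. \tag{3}$$

Our lower bounds apply to a much larger class.

**Definition 1.** An allocator $\dot x_f=f(x_f,\xi)$, $y_f=h(x_f,\xi)$, of any finite order, is *admissible* if:

1. $f$ and $h$ are locally Lipschitz and vanish at the origin;
2. $Mh(x_f,\xi)=y_c$ for all $(x_f,\xi)$;
3. there is a radially unbounded $C^1$ function $U$ such that, for each $R>0$, one has $\nabla U(x_f)^\top f(x_f,\xi)<0$ whenever $|\xi|\le R$ and $|x_f|$ exceeds a bound depending on $R$.

Item 3 is the Lyapunov form of the requirement that bounded inputs give bounded states. Allocator (3) satisfies it, with $U$ quadratic, whenever $A_\infty=K_fN^\top WN-E_fN$ is Hurwitz. For static allocators item 3 is void.

### 2.3 Closed-loop system and problem formulation

The closed-loop state is $x=(\xi,x_f)$. We call $M$ *universal* if, for every plant and controller satisfying Assumption 1, some admissible allocator and some $E_c$ make the origin globally asymptotically stable when $w=0$.

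We ask which matrices are universal. We also ask how small $\gamma$ can be in the global version of the energy bound of [1, Theorem 2]:

$$\int_0^T\mathrm{sat}(y_f)^\top W\,\mathrm{sat}(y_f)\,dt\le\gamma\int_0^T|w|^2dt+\beta(x(0)). \tag{4}$$

Here $\beta$ is any finite-valued function, and (4) must hold for all $T$, all $x(0)$ and all locally square-integrable $w$.

## 3 Preliminary results

Consider the system

$$\dot\xi=A\xi+B\psi(x_f,\xi),\qquad \dot x_f=f(x_f,\xi), \tag{5}$$

with $A$ Hurwitz and $\psi$ scalar. For a row vector $C$, let $L(s)=C(sI-A)^{-1}B$ and $Z=1-L$. We use two conditions on an interval $\mathcal I=[\omega_1,\omega_2]\subset(0,\infty)$:

**(a)** $Z(j\omega)\ne0$ and $\operatorname{Re}Z(j\omega)\le0$ on $\mathcal I$, with $Z(j\omega_1)\in j\mathbb R_{>0}$ and $Z(j\omega_2)\in j\mathbb R_{<0}$.

**(b)** $\operatorname{Re}Z(j\ell\omega)>0$ for all $\omega\in\mathcal I$ and all integers $\ell\ne\pm1$.

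**Lemma 1.** *Assume (a) and (b). Let $f$ be locally Lipschitz and satisfy item 3 of Definition 1. Let $\psi$ be bounded and locally Lipschitz, with*

$$\psi\,(\psi-C\xi)\le0. \tag{6}$$

*Then, for some $\omega\in\mathcal I$, system (5) has a $2\pi/\omega$-periodic solution that meets the closure $\mathcal D$ of the set $\{\psi\ne C\xi\}$.*

*Proof.* Let $\bar\psi$ bound $|\psi|$, and set $\bar a=1+\bar\psi(1+\max_{\omega\in\mathcal I}|Z(j\omega)|)$. By (a), $|L(j\omega)|\ge1$ on $\mathcal I$. Let $\mathcal K$ be the set of real $\eta\in L^2(0,2\pi)$ with $\hat\eta_{\pm1}=0$ and $\|\eta\|^2:=\sum_\ell|\hat\eta_\ell|^2\le\bar\psi^2$.

*Step 1: trial solutions.* For $(a,\omega,\eta)\in[0,\bar a]\times\mathcal I\times\mathcal K$, let $\xi(\tau)$ be the unique $2\pi$-periodic solution of

$$\omega\xi'=A\xi+B(2a\cos\tau+\eta). \tag{7}$$

These functions depend continuously on $(a,\omega,\eta)$ and are bounded by a common constant $R$. They are equicontinuous, since $\xi'$ is bounded in $L^2$.

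Choose $U_0$ so large that $\Omega=\{U\le U_0\}$ is nonempty and $\nabla U^\top f<0$ whenever $U\ge U_0$ and $|\xi|\le R$. The compact set $\Omega$ is forward invariant under all such inputs. Let $\pi(z)$ be the first point in $\Omega$ of the solution of $\dot x_f=f(x_f,0)$ starting at $z$. Solutions starting outside $\Omega$ reach it in finite time and cross its boundary transversally. Hence $\pi$ is continuous, and it is the identity on $\Omega$.

Let $\mathcal B$ be a closed ball containing $\Omega$. For $z\in\mathcal B$, solve $\omega x_f'=f(x_f,\xi)$ on $[0,2\pi]$ with $x_f(0)=\pi(z)$. With $L$ and $Z$ evaluated at $j\omega$, define

$$u=\psi(x_f,\xi),\qquad p=\hat u_1,\qquad q=p-La,$$

$$F_1=|Z||p|-|q|,\qquad F_2=|p||q|\frac{\operatorname{Im}Z}{|Z|}-\operatorname{Im}(q\bar p).$$

Note that $q$ is the first Fourier coefficient of $u-C\xi$.

*Step 2: a fixed point.* Fix $\epsilon\in(0,1)$. Consider the following self-map of the closed convex set $[\epsilon,\bar a]\times\mathcal I\times\mathcal K\times\mathcal B$:

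$$(a,\omega,\eta,z)\mapsto\Big(\mathrm{proj}_{[\epsilon,\bar a]}(a+F_1),\ \mathrm{proj}_{\mathcal I}(\omega+F_2),\ u-2\operatorname{Re}(pe^{j\tau}),\ x_f(2\pi)\Big).$$

It is continuous, and its image is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point. At that point $z=x_f(2\pi)\in\Omega$, so $\pi(z)=z$ and $x_f$ is periodic. Also $\hat u_\ell=\hat\eta_\ell$ for $\ell\ne\pm1$.

By (a), $F_2\ge0$ when $\omega=\omega_1$ and $F_2\le0$ when $\omega=\omega_2$. Hence $F_2=0$ at the fixed point. When $a=\bar a$ we have $|q|\ge\bar a-\bar\psi>|Z||p|$, so $F_1<0$ and $a=\bar a$ is not fixed. Therefore

$$\text{either}\quad F_1=0,\qquad\text{or}\quad a=\epsilon\ \text{ and }\ F_1<0. \tag{8}$$

Since $p-q=La\ne0$ and $Z\neq0$, both cases give $q\ne0$. Thus $u\not\equiv C\xi$, and the curve $(x_f,\xi)$ meets $\mathcal D$.

Because $Z(\infty)=1$, the real parts in (b) have a positive lower bound $\kappa$. Averaging (6) and using Parseval's identity gives

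$$0\ \ge\ 2\operatorname{Re}(q\bar p)+\sum_{\ell\ne\pm1}\operatorname{Re}Z(j\ell\omega)\,|\hat\eta_\ell|^2\ \ge\ 2\operatorname{Re}(q\bar p)+\kappa\|\eta\|^2. \tag{9}$$

*Step 3: the first case of (8).* Here $p\ne0$. The equations $F_1=F_2=0$ say that $q/p$ and $Z$ have the same modulus and the same imaginary part. Both have nonpositive real part, by (9) and (a). Hence $q=Zp$, which gives $Lp=p-q=La$ and $p=a$. So $u=2a\cos\tau+\eta$, and setting $\tau=\omega t$ yields the required solution of (5).

*Step 4: the second case of (8).* Suppose that the first case occurs for no $\epsilon$, and let $\epsilon\to0$. By (9),

$$\kappa\|\eta\|^2\le-2\operatorname{Re}(q\bar p)\le|p-q|^2=|L|^2\epsilon^2.$$

So $\xi\to0$ uniformly, by (7). Along a subsequence, $\omega$ converges and $x_f$ converges uniformly to a periodic solution of $\omega x_f'=f(x_f,0)$. The limit curve meets the closed set $\mathcal D$. Finally, (6) forces $\psi(x_f,0)=0$, so the limit solves (5) with $\xi=0$. ∎

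The next lemma supplies a stable, minimum-phase plant to which Lemma 1 applies. Let $(A_p,b_p,C_p)$ be a minimal realization of

$$C_p(sI-A_p)^{-1}b_p=\frac{s^2+s+9}{(s^2+s+1)^2}. \tag{10}$$

**Lemma 2.** *The matrix $A_p-32b_pC_p$ is Hurwitz. The triple $(A,B,C)=(A_p,b_p,-32C_p)$ satisfies (a) and (b) on an interval $\mathcal I\subset(3,5)$.*

*Proof.* Direct computation gives

$$Z(s)=\left(\frac{s^2+s+17}{s^2+s+1}\right)^2,$$

so the closed-loop characteristic polynomial is $(s^2+s+17)^2$. For $\omega>0$, $Z(j\omega)$ is a positive multiple of

$$(\theta-j)^2=\theta^2-1-2j\theta,\qquad\text{where}\quad \theta(\omega)=\frac{\omega^4-17\omega^2+17}{16\omega}.$$

We have $\theta(3)=-55/48<-1$, and $\theta(\omega)>1$ for $\omega\ge5$. Let $\omega_2$ be the first point after $3$ where $\theta=1$. Let $\omega_1$ be the last point before $\omega_2$ where $\theta=-1$. Then (a) holds. Condition (b) follows from $Z(0)=289$ and $2\omega_1>5$. ∎

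## 4 Main results

### 4.1 An obstruction for all admissible allocators

Suppose that some direction $d\in\mathbb R^{m_c}$ is served by at most two actuators. After scaling $d$, reordering the actuators and changing their signs, this means

$$d^\top M=[\,1\ \ \mu\ \ 0\ \cdots\ 0\,],\qquad 0\le\mu\le1. \tag{11}$$

With the realization (10), take the plant and static controller

$$\dot x_p=A_px_p+b_p(d^\top u_p+w),\qquad y_c=-32\,\frac{d}{|d|^2}\,C_px_p. \tag{12}$$

They satisfy Assumption 1 by Lemma 2. When $m_c=1$ we take $d=1$.

**Theorem 1.** *Assume (11), and connect (12) to any admissible allocator. Then:*

1. *If $\mu\in\{0,1\}$, the closed loop with $w=0$ has a periodic solution, of period less than $2\pi/3$, on which $y_f\not\equiv0$. The origin is therefore not globally asymptotically stable, and (4) fails for every $\gamma$.*
2. *If $0<\mu<1$ and (4) holds with $W=I$, then $\gamma\ge(1-\mu)^{-2}$.*

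*Proof.* Let $y_1,y_2$ be the first two components of $y_f=h(x_f,x_p)$, and let $C=-32C_p$. Item 2 of Definition 1 gives

$$y_1+\mu y_2=d^\top y_c=Cx_p.$$

If $\mu=0$, apply Lemmas 1 and 2 with $\psi=\mathrm{sat}(y_1)=d^\top u_p$. Since $|y_1|\ge1$ on $\mathcal D$, the claim follows.

If $\mu>0$, take

$$\psi=\mathrm{sat}_\mu(y_1)+\mu\,\mathrm{sat}(y_2)=\mathrm{sat}_\mu(y_1)-\mathrm{sat}_\mu(-\mu y_2).$$

The function $\mathrm{sat}_\mu$ is nondecreasing and $1$-Lipschitz. So $\psi$ lies between $0$ and $y_1+\mu y_2$ whatever the allocator does, and (6) holds. On $\mathcal D$ we have $\max(|y_1|,|\mu y_2|)\ge\mu$. Lemmas 1 and 2 therefore give a periodic solution of (5) with $y_f\not\equiv0$.

This is a solution of the actual closed loop under the periodic disturbance

$$w=\psi-d^\top u_p=\mathrm{sat}_\mu(y_1)-\mathrm{sat}(y_1).$$

This disturbance satisfies

$$|w|=\max\{0,|\mathrm{sat}(y_1)|-\mu\}\le(1-\mu)\,|\mathrm{sat}(y_1)|.$$

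Let $\mathcal E>0$ be the energy of $\mathrm{sat}(y_f)$ over one period. If $\mu=1$, then $w=0$ while the actuator energy grows without bound, which proves item 1. If $\mu<1$, applying (4) over $i$ periods gives $i\mathcal E\le\gamma(1-\mu)^2i\mathcal E+\beta(x(0))$. Letting $i\to\infty$ proves item 2. ∎

**Remark 1.** Let $m_c=1$, with any number of actuators. Lemma 1 with $\psi=u_p$ rules out, for (12), every admissible allocator that keeps $u_p$ between $0$ and $y_c$. A successful allocator must, at some states, deliver more effort than requested or effort of the opposite sign. Two equal actuators cannot do so.

### 4.2 Globally stabilizing design

For a set $J$ of actuators, let $I_J$ consist of the corresponding columns of the identity matrix, and let $M_J=MI_J$.

**Assumption 2.** There are a set $J$ of $m_c$ actuators, with $M_J$ invertible, and a matrix $X\in\mathbb R^{m_a\times m_c}$ such that

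$$I_J^\top X=0,\qquad MX=M_J,\qquad \mu:=\|X\|_\infty<1.$$

In words, the other actuators can cancel those in $J$ using a fraction $\mu$ of their range. Define

$$Q=N(N^\top WN)^{-1}N^\top WM^\dagger,\qquad r=\operatorname{rank}Q\le m_c.$$

One has $r=0$ when $W=I$ and $M^\dagger$ is the Moore–Penrose inverse.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n_f\ge n_p+n_c+m_c+r$. Then there are gains $K_f,E_f,E_c$ such that:*

1. *for $w=0$ the origin of (1)–(3) is globally exponentially stable, and (3) is admissible;*
2. *inequality (4) holds with $\gamma=c\,(1-\mu)^{-2}$.*

*The constant $c$ depends only on the plant, the controller, $m_a$, and an upper bound on the norms of $M$, $M^\dagger$, $M_J^{-1}$, $Q$ and $W$.*

*Proof.* Below, $c$ denotes constants with this dependence only, and $\varphi=\varphi(y_f)$.

*Step 1: the controller gain.* The pair $(C_c,A_c)$ is detectable. Indeed, an eigenvector $v$ of $A_c$ with $C_cv=0$ gives an eigenvector $(0,v)$ of $A_0$ with the same eigenvalue. Choose $K_c$ with $A_c-K_cC_c$ Hurwitz, and set $E_c=K_cM$. Then

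$$\dot\xi=A_0\xi+BM\varphi+\bar B_ww,\qquad y_c=C\xi,$$

where $B=\begin{bmatrix}B_p\\K_c\end{bmatrix}$, $\bar B_w=\begin{bmatrix}B_w\\0\end{bmatrix}$ and $C=[\,D_cC_p\ \ C_c\,]$. The matrix $A=A_0-BC$ is block triangular, with diagonal blocks $A_p$ and $A_c-K_cC_c$. It is therefore Hurwitz.

*Step 2: the allocator gains.* Let $n=n_p+n_c$. Choose a subspace $\Lambda\subset\ker M$ of dimension $n_f-n-m_c$ that contains the range of $Q$. Let $[N_1\ N_2]$ be an orthonormal basis of its orthogonal complement in $\ker M$, where $N_1$ has $n$ columns. Introduce coordinates $(\rho,\vartheta,\lambda)\in\mathbb R^n\times\mathbb R^{m_c}\times\Lambda$ by

$$Nx_f=(I_JM_J^{-1}-M^\dagger)C\rho+(I_J-X)\vartheta+\delta(N_1\rho+N_2\vartheta)+\lambda. \tag{13}$$

Every term lies in $\ker M$. Modulo $\Lambda$, and in the basis $[N_1\ N_2]$, the map from $(\rho,\vartheta)$ is a fixed matrix plus $\delta I$. So (13) is a change of coordinates for all but finitely many $\delta$. A small $\delta>0$ is chosen in Step 6.

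Let $\Pi=I-I_JI_J^\top$, and let $k\ge1$ be a gain chosen in Step 3. We impose the dynamics

$$\dot\rho=A\rho+BM\Pi\varphi,\qquad \dot\vartheta=-\vartheta+k\nu,\qquad \dot\lambda=-\lambda-Q(y_c-C\rho), \tag{14}$$

where $\nu=I_J^\top\varphi+M_J^{-1}C\rho$.

To see that (14) has the form (3), let $\mathcal A$ be the linear map of $\ker M$ given in coordinates by

$$(\rho,\vartheta,\lambda)\mapsto(A\rho,\ -\vartheta+kM_J^{-1}C\rho,\ -\lambda+QC\rho).$$

Define $K_f$ by $NK_fN^\top WN=\mathcal AN$. Define $E_f$ by giving $NE_f\varphi$ the coordinates $(BM\Pi\varphi,kI_J^\top\varphi,0)$. Then (3) reads $N\dot x_f=\mathcal A(Nx_f+Qy_c)+NE_f\varphi$. Since $Qy_c$ has coordinates $(0,0,Qy_c)$, this is (14).

*Step 3: the closed loop.* Put $\chi=\xi-\rho$ and $z=(\chi,\rho,\vartheta,\lambda)$. Then

$$\dot\chi=A_0\chi+BM_J\nu+\bar B_ww,\qquad\dot\lambda=-\lambda-QC\chi. \tag{15}$$

The variable $\tilde\chi=\chi-BM_J\vartheta/k$ satisfies

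$$\dot{\tilde\chi}=A_0\tilde\chi+(A_0+I)BM_J\,\vartheta/k+\bar B_ww.$$

Thus $(\tilde\chi,\lambda)$ is the state of a stable linear system that does not depend on $k$ and is driven by $\vartheta/k$ and $w$.

Fix $T$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$. We obtain

$$M^\dagger C\chi+\lambda=\tfrac1kH\vartheta+g_0,\qquad\|g_0\|\le c(\|w\|+|z(0)|).$$

Here $H$ is the zero-state operator with the stable proper transfer matrix

$$H(s)=\big((s+1)M^\dagger-Q\big)C(sI-A_0)^{-1}BM_J.$$

Let $H_*$ bound both its $L^2$ gain and its gain for the supremum norm over time and components. Choose

$$k\ge k_*:=\max\{1,\ 2H_*^2,\ 2H_*/(1-\mu)\}. \tag{16}$$

Set

$$g=g_0+\delta(N_1\rho+N_2\vartheta),\qquad\Gamma=\|g\|+\|w\|+|z(0)|,\qquad\sigma=I_J^\top\mathrm{sat}(y_f).$$

By (13), $y_f=\frac1kH\vartheta+g+I_JM_J^{-1}C\rho+(I_J-X)\vartheta$. Hence

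$$\Pi y_f=(\tfrac1k\Pi H-X)\vartheta+\Pi g,\qquad \sigma=\vartheta+\nu+I_J^\top(\tfrac1kH\vartheta+g). \tag{17}$$

*Step 4: the actuators outside $J$.* Eliminating $\nu$ between (14) and (17) gives

$$\dot\vartheta=-(k+1)\vartheta+k\big(\sigma-I_J^\top g-\tfrac1kI_J^\top H\vartheta\big).$$

This equation is linear. Write $\vartheta=\vartheta_1+\vartheta_2$, where $\vartheta_1$ is the response to $\sigma$ alone and $\vartheta_2$ is the response to $g$ and $\vartheta(0)$.

The filter $k/(s+k+1)$ has gain below one in both norms. The components of $\sigma$ lie in $[-1,1]$, and $H_*/k\le1/2$. Therefore the components of $\vartheta_1$ are bounded by $(1-H_*/k)^{-1}$, and $\|\vartheta_2\|\le2\Gamma$.

By (16), the contribution of $\vartheta_1$ to each component of $\Pi y_f$ is at most

$$\frac{\mu+H_*/k}{1-H_*/k}\le1.$$

For scalars with $|a|\le1$ one has $|\varphi(a+b)|\le|b|$. Consequently

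$$\|\Pi\varphi\|\le\|(\tfrac1k\Pi H-X)\vartheta_2+\Pi g\|\le c\Gamma.$$

Since $A$ is Hurwitz, (14) gives $\|\rho\|\le c\Gamma$.

*Step 5: the actuators in $J$.* The definition of the deadzone gives $\sigma^\top I_J^\top\varphi\le0$. Hence

$$\langle\sigma,\nu\rangle\le\langle\sigma,M_J^{-1}C\rho\rangle\le c\Gamma\|\sigma\|.$$

Let $Y=\|\vartheta\|+\|\nu\|$. Using (17), the identity $k\nu=\dot\vartheta+\vartheta$, Young's inequality and (16), we also get

$$\langle\sigma,\nu\rangle\ge\frac{\|\vartheta\|^2}{k}-\frac{|\vartheta(0)|^2}{2k}+\frac{\|\nu\|^2}2-\frac{H_*^2}{k^2}\|\vartheta\|^2-\|g\|^2\ge\frac{Y^2}{4k}-\Gamma^2.$$

Since $\|\sigma\|\le\frac32Y+\Gamma$, these inequalities give $Y^2\le ck\Gamma(Y+\Gamma)$, and so $Y\le ck\Gamma$. Together with (15), (17) and Step 4, this yields

$$\|z\|+\|\mathrm{sat}(y_f)\|\le ck\Gamma.$$

*Step 6: conclusion.* The definition of $g$ now gives $\Gamma\le c(\|w\|+|z(0)|)+c\delta k\Gamma$. Choose $\delta>0$ so that $c\delta k\le1/2$ and (13) is invertible. Then, for every $T$,

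$$\|z\|+\|\mathrm{sat}(y_f)\|\le ck\,(\|w\|+|z(0)|). \tag{18}$$

Taking $k=k_*\le c/(1-\mu)$ proves item 2.

Let $w=0$ and $V(t)=\int_t^\infty|z|^2$. By (18) and time invariance, $V(t)\le b|z(t)|^2=-b\dot V(t)$ for some $b>0$. So $V(t)\le be^{-t/b}|z(0)|^2$. The vector field satisfies $|\dot z|\le b'|z|$ for some $b'>0$, which implies $|z(t)|^2\le2b'V(t)$. This proves global exponential stability.

Finally, the closed loop is the sum of a bounded term and a block triangular linear term with diagonal blocks $A$ and $A_\infty$. Divide the solution starting at $ax_0$ by $a$, and let $a\to\infty$. The exponential estimate passes to the linear system. Hence $A_\infty$ is Hurwitz and (3) is admissible. ∎

**Remark 2 (Adding states).** If $n_f$ is too small, append fictitious actuators: replace $M$, $N$, $M^\dagger$ and $W$ by $[M\ 0]$, $\mathrm{diag}(N,I)$, $\begin{bmatrix}M^\dagger\\0\end{bmatrix}$ and $\mathrm{diag}(W,I)$. Assumption 2 and $r$ are unchanged, and neither (14) nor $E_c$ uses the fictitious deadzones. Theorem 2 then gives an admissible linear allocator for the original actuators, of order $n_p+n_c+m_c+r$.

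### 4.3 Universal influence matrices

**Theorem 3.**

1. *Suppose that each column of $M$ has at most one nonzero entry. Then $M$ is universal if and only if each row has at least three nonzero entries, or exactly two of different magnitudes.*
2. *An arbitrary $M$ is universal if $d^\top M$ has at least $m_c^2+m_c+1$ nonzero entries for every $d\ne0$.*

*Proof.* Necessity in item 1 follows from item 1 of Theorem 1. By Theorem 2 and Remark 2, it remains to check Assumption 2 in both cases.

For item 1, select in each row a nonzero entry of least magnitude, and put its actuator in $J$. Let $m$ be that entry, and let $\Sigma$ be the sum of the magnitudes of the other entries in the row. By hypothesis, $|m|<\Sigma$. In the corresponding column of $X$, give each other actuator of that row the coefficient $m/\Sigma$ times the sign of its entry. Then $MX=M_J$. Each row of $X$ has at most one nonzero entry, so $\|X\|_\infty<1$.

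For item 2, note that the columns still span $\mathbb R^{m_c}$ after any $m_c(m_c+1)$ of them are removed. Remove $m_c+1$ bases in succession, each maximizing $|\det|$ among the remaining columns. Let $J$ be a basis chosen from what is left. By Cramer's rule, each column of $M_J$ has coordinates of magnitude at most one in each removed basis. Averaging these $m_c+1$ representations gives $X$ with $\|X\|_\infty\le m_c/(m_c+1)$. ∎

Item 1 covers all single-input plants. It also shows that the thruster matrix used in [1] is universal, although the satellite plant there is not Hurwitz.

### 4.4 Remarks on feasibility issues

For allocator (3) with two equal actuators, the boundedness condition can be dropped. Remark 5 of [1] therefore cannot be read as a guarantee.

**Proposition 1.** *Let $M=[1\ \ 1]$. No choice of $W,K_f,E_f$ in (3) makes the origin of the loop (12) globally asymptotically stable.*

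*Proof.* Scale $x_f$ so that $N=[1\ \ {-1}]^\top$. The allocator is

$$\dot x_f=A_\infty x_f+b\,y_c+E_f\,\mathrm{sat}(y_f)$$

for a scalar $b$, and the line $x_p=0$ is invariant. Local asymptotic stability on this line requires $K_fN^\top WN<0$. If $A_\infty>0$, large solutions on the line diverge. If $A_\infty<0$, Theorem 1 applies.

It remains to treat $A_\infty=0$, in which case $E_fN<0$. Multiply the term $b\,y_c$ by a compactly supported Lipschitz function of $x_f$ with values in $[0,1]$, equal to one on $[-R,R]$. For bounded $y_c$ and large $|x_f|$, the modified equation is $\dot x_f=E_fN\operatorname{sign}x_f$. The modified allocator is therefore admissible, and Theorem 1 gives a nonzero periodic solution.

Its period, $|y_c|$ and $|\dot x_f|$ are bounded independently of $R$, because $|u_p|\le2$. Suppose that $R$ is large and that $x_f$ leaves $[-R,R]$. Then the two actuators are saturated with opposite signs throughout the period. This gives $u_p=0$, then $x_p=0$, and then a constant nonzero $\dot x_f$, which is impossible. So the periodic solution also solves the original system. ∎

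We next show that the LMIs miss the designs of Theorem 2. Conditions (16) and (17) of [1] provide $P\succ0$, a diagonal $S\succ0$ and a matrix $G$ with two properties (see inequality (29) there). First, all components of $Gx$ lie in $[-1,1]$ when $x^\top Px\le1$. Second,

$$2x^\top P\dot x-2\varphi^\top S^{-1}(\varphi+y_f+Gx)\le0 \tag{19}$$

for all $x$ and all vectors $\varphi$. Here $\dot x$ is computed with $w=0$ and with $\varphi$ as a free input.

**Proposition 2.** *Consider (3) and (12) with $m_c=1$ and any row $M$. There is a nonzero complex row vector $v$, depending only on the plant, such that every ellipsoid certified in this way lies in the slab $|vx_p|\le\|M\|_\infty$. In particular, the global conditions with $G=0$ are infeasible.*

*Proof.* Set $\varphi=-\frac12(y_f+Gx)$ in (19). Then $x^\top P\dot x\le0$, so the ellipsoid is invariant for the resulting linear system. Its plant component is

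$$\dot x_p=(A_p-16b_pC_p)x_p-\tfrac12b_pMGx.$$

The eigenvalues of $A_p-16b_pC_p$ solve $(s+\frac12)^2=-\frac{35}4\pm8j$. One of them, $s_0$, has real part greater than $\frac12$. Let $v$ be a corresponding left eigenvector with $|vb_p|\le1$. Since $vx_p(t)$ stays bounded,

$$|vx_p(0)|=\tfrac12\left|\int_0^\infty e^{-s_0t}\,vb_p\,MGx\,dt\right|\le\|M\|_\infty.$$

If $G=0$, scaling $P$ and $S^{-1}$ would certify arbitrarily large ellipsoids, a contradiction. ∎

## 5 Optimization issues

The designs in [1] minimize $\gamma$. For (12) with $M=[1\ \ \mu]$ and $W=I$, let $\gamma^\star(\mu)$ be the infimum of $\gamma$ in (4) over all admissible allocators.

**Corollary 1.** *One has $\gamma^\star(1)=\infty$, and there is a constant $c$ such that*

$$\frac1{(1-\mu)^2}\le\gamma^\star(\mu)\le\frac c{(1-\mu)^2}\qquad\text{for }\ \tfrac12\le\mu<1.$$

*The upper bound is achieved by a linear allocator with five states.*

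*Proof.* Theorem 1 gives the lower bounds. For the upper bound, use Theorem 2 and Remark 2 with $J=\{2\}$, $X=[\mu\ \ 0]^\top$ and the Moore–Penrose inverse. The norms that determine $c$ are bounded uniformly for $\mu\in[\frac12,1)$. ∎

The obstruction thus also limits performance when the actuators are only nearly equal. On this example, nonlinear dynamics, more states and full state measurement improve on the linear design by at most a constant factor.

## 6 Examples

### 6.1 Example 1 – Equal actuators

Consider (12) with $M=[1\ \cdots\ 1]$, $W=I$ and the Moore–Penrose inverse.

| Actuators | Global stabilization | Global LMIs of [1] |
|---|---|---|
| 2 | Impossible for all admissible allocators and for all gains in (3) | Infeasible |
| 3, 4 or 5 | Achieved by a linear allocator with five states | Infeasible |
| 6 or more | Achieved by (3) itself | Infeasible |

The parameter $\delta$ only serves to put (14) in the form (3), and estimate (18) also holds for $\delta=0$. For three actuators, with $\hat y=-32C_p\rho$, this gives

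$$\dot\rho=A_p\rho+b_p(\varphi_1+\varphi_2),\qquad\dot\vartheta=-\vartheta+k(\varphi_3+\hat y),$$

$$y_1=y_2=\frac{y_c-\hat y}3-\frac\vartheta2,\qquad y_3=\frac{y_c-\hat y}3+\hat y+\vartheta.$$

The third actuator absorbs the unwanted part $\hat y$ of the request in its deadzone, and the other two cancel the force it produces.

Each entry of $H(s)$ equals

$$-\frac{32}3\cdot\frac{s+1}{s^2+s+17}\cdot\left(1-\frac8{s^2+s+17}\right).$$

The impulse responses of the last two factors have total mass at most $9/4$ and $5$. So $H_*=208$ is valid, and $k=10^5$ satisfies (16). This value is sufficient and has not been optimized.

### 6.2 Example 2 – A loop with good linear margins

The loop (12) has a small gain reduction margin, but the obstruction does not depend on that. Replace (10) by $(Z-1)/32$, where

$$Z(s)=\left(\frac{s^2+36s+3600}{s^2+s+3600}\right)^4.$$

Assumption 1 holds. Also $|Z(j\omega)|\ge1$, so the sensitivity never exceeds one.

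Put $\varpi=\omega-3600/\omega$. For $\varpi>0$, the phase lag of $Z$ is $4\arctan\frac{35\varpi}{36+\varpi^2}$. It exceeds $270^\circ$ at $\varpi=6$ and is below $90^\circ$ for $\varpi\ge90$. Hence (a) holds on an interval with $\omega_1>60$. Condition (b) holds because $Z(0)=1$ and $\omega\ge120$ implies $\varpi\ge90$. The proof of Theorem 1 applies to this plant unchanged.

## 7 Conclusion

This paper showed that the global reach of dynamic allocation depends on the actuator geometry. Two equal actuators on an axis can defeat every admissible allocator. When each actuator acts on one axis, three actuators per axis, or two unequal ones, suffice for every stable plant and stabilizing controller, given enough linear allocator states.

Three questions remain open. For coupled influence matrices there is a gap between Theorem 1 and Assumption 2. The least allocator order needed in Theorem 2 is unknown. Finally, the obstruction does not cover time-varying or hybrid allocators, or dynamic controllers whose gain $E_c$ is free.
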